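\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\rt}{\widetilde{\rho}_{1,2}}
\begin{document}

\title[Optimal control of a large dam: a short proof]{Optimal control of a
large dam with water costs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam with $L$ normal levels receives Poisson input. Its load $\rho_1$ at
these levels is to be chosen, and its load above them is fixed and less than
one. Emptiness and overflow are penalized at rates proportional to $L$. The
water costs are bounded, non-increasing in the level, and have a limiting
profile as $L\to\infty$. The squared release intervals at normal levels are
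uniformly integrable, and their means have a prescribed limit. We give a short
proof of Abramov's theorem that the problem of minimizing the limiting
long-run expenses has a unique solution: a control is optimal exactly when
$L(\rho_1-1)$ tends to a certain constant $C_0$. One Laplace transform gives
the limiting expenses, and one sign change shows that they are strictly convex
in a suitable parameter. The proof also gives the sign of $C_0$ explicitly and
corrects the original formula for the expenses when $\rho_1<1$.
\end{abstract}
\maketitle

\section{Introduction}\label{S1}

The dam studied by Abramov \cite{A2} has a lower and an upper level, a large
distance $L$ apart. We measure its content $L_t$ from the lower level and
regard units of water as the customers of a single-server queue. They arrive
in a Poisson stream of rate $\lambda$. A service that starts with at most $L$
customers present has distribution function $B_1$, and every other service has
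distribution function $B_2$. Put
\[
\rho_i=\lambda\int_0^\infty x\,dB_i(x),\qquad
\rho_{1,l}=\lambda^l\int_0^\infty x^l\,dB_1(x).
\]
Both $\lambda$ and $B_2$ are fixed, and $0<\rho_2<1$. The long-run expenses are
\begin{equation}\label{J}
J=j_1Lp_1+j_2Lp_2+\sum_{i=1}^Lc_iq_i .
\end{equation}
Here $j_1,j_2>0$ are constants and $c_i$ is the cost of water at level $i$.
The numbers $p_1$, $p_2$ and $q_i$ are the stationary probabilities that the
system is empty, that a $B_2$-service is in progress, and that $L_t=i$.

A \emph{control} is a sequence of distributions $B_1$, one for each $L$, with
$0<\rho_1<\infty$. We are given a class of controls that contains one with
$\rho_1\equiv1$ and, for each real $C$, one with $L(\rho_1-1)\to C$. A control
is \emph{optimal} if the upper limit of its expenses as $L\to\infty$ does not
exceed the lower limit of the expenses of any control in the class. We assume
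the following throughout.

\begin{itemize}
\item[(A)] There is a constant $\rt$, common to the class, with this property.
Along any sequence of values of $L$ on which $L(\rho_1-1)$ is bounded,
$\rho_{1,2}\to\rt$, and the squares of the $B_1$-service times are uniformly
integrable for large $L$.
\item[(B)] The costs $c_1\ge\dots\ge c_L>0$ may depend on $L$ and are bounded
uniformly in $L$. There is a non-increasing function $c$ on $(0,1)$ such that
$c_{\lceil Lx\rceil}\to c(x)$ at its continuity points.
\end{itemize}

These conditions cover the setting of \cite{A2}. There $\rho_{1,2}$ converges
and $\rho_{1,3}$ is bounded, or else $B_1$ is fixed with $\rho_1=1$ and
$\rho_{1,2}<\infty$; either hypothesis gives (A). The convergence in (B) is
equivalent to the existence of the limits in terms of which the theorem of
\cite{A2} is stated (Remark \ref{R1}).

The problem without water costs was treated in \cite{A1}. The main theorem of
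\cite{A2}, Theorem 3.3 there, says that with water costs the solution is still
unique and has one of the forms $\rho_1=1$, $\rho_1=1+\delta$,
$\rho_1=1-\delta$, where $L\delta$ has a positive limit. The three regimes are
analyzed separately, using a Tauberian theorem of Postnikov, an asymptotic
theorem of Tak\'acs, and a tail estimate of Willmot that requires exponential
moments. Uniqueness is then inferred from the monotonicity of the water cost
term, which is approached through majorization inequalities. The papers
\cite{A3,A4} extend the study to compound Poisson input, which we do not
consider. The later one uses a signed parameter $C$, as we do, but retains the
Tauberian theory and the three regimes.

We return to the two questions raised in \cite{A2}.

\smallskip
1. \emph{Existence, uniqueness and form of the solution.} Theorem \ref{main}
is Abramov's theorem, proved under (A) and (B) with no third or exponential
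moments. One formula of \cite{A2} to which the theorem refers has to be
corrected (Remark \ref{R2}). The proof has two steps. First, only the weak
limit of the scaled level is needed, so one Laplace transform handles all three
regimes, with no local estimates of the $q_i$ and no characteristic roots.
Second, the limiting expenses are strictly convex as a function of the limiting
density at the upper level. This is proved for the penalties and the water
costs together, in a few lines.

\smallskip
2. \emph{When is $\rho_1=1$ optimal?} A necessary inequality and a numerical
example are given in \cite{A2}. The convexity just mentioned yields a necessary
and sufficient condition, Corollary \ref{cor}.

\smallskip
The ingredients are classical. The generating function in Lemma \ref{exact} is
that of Pollaczek and Khintchine, and it is already expanded at $z=1-1/L$ in
\cite[Section 4]{A1}. A truncated exponential limit for a finite dam in heavy
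traffic was obtained by Blomqvist \cite{B}. The sign change argument in Lemma
\ref{convex} is of the kind used by Karlin and Novikoff \cite{KN} and in the
theory of total positivity \cite{K}. Related unimodality results for ratios of
integral transforms are in \cite{KVZ,YT}.

Section \ref{S2} finds the limit of $J$, Section \ref{S3} minimizes it, and
Section \ref{S4} treats linear costs.

\section{Stationary probabilities and their asymptotic behavior}\label{S2}

\subsection{Preliminaries}
We abbreviate
\[
\beta=\frac{\rt}{2},\qquad k=j_2\frac{\rho_2}{1-\rho_2}.
\]
Note that $\beta>0$, since $\rho_{1,2}\ge\rho_1^2$.

We begin with the usual reduction to departure epochs. The numbers of customers
left behind by successive departures form an irreducible Markov chain. It moves
from $i$ to $\max(i-1,0)$ plus the number of arrivals during one service, which
is a $B_1$-service if $i\le L$ and a $B_2$-service otherwise. Since
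$\rho_1<\infty$ and $\rho_2<1$, Foster's criterion gives a stationary
distribution $(\pi_i)$. The process $L_t$ is regenerative, with non-lattice
cycles of finite mean, so it has a limiting distribution
\cite[Chapters I and VI]{As}. This distribution is also $(\pi_i)$, because
Poisson arrivals see time averages \cite{W} and the jumps $i\to i+1$ and
$i+1\to i$ alternate. Thus $p_1=\pi_0$ and $q_i=\pi_i$. Put
$h=\sum_{i>L}\pi_i$.

Let $Y$ be $\lambda$ times a $B_1$-service time, and let $a_n$ be the
probability of more than $n$ arrivals during that service. The number of these
arrivals has generating function $\E e^{-(1-z)Y}$, so
\[
R(z):=\sum_{n\ge0}a_nz^n=\frac{1-\E e^{-(1-z)Y}}{1-z},\qquad 0\le z<1 .
\]
As $R(0)=a_0<1$, we can define finite numbers $u_n\ge0$ by
\[
U(z)=\sum_{n\ge1}u_nz^n=z\sum_{m\ge1}R(z)^m .
\]
All coefficients are non-negative, so $U(z)=zR(z)/(1-R(z))$ whenever $R(z)<1$.

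\begin{lem}\label{exact}
We have $\pi_n=\pi_0u_n$ for $1\le n\le L$, and
\begin{gather}
(1-\rho_2)h=\pi_0+(\rho_1-1)(1-h),\label{bal}\\
J=j_1L\pi_0+kL(1-\rho_2)h+\sum_{i=1}^Lc_i\pi_i.\label{J2}
\end{gather}
\end{lem}

\begin{proof}
For $1\le n\le L$, equating the flows of the chain into and out of
$\{0,\dots,n-1\}$ gives
\[
(1-a_0)\pi_n=\pi_0a_{n-1}+\sum_{i=1}^{n-1}\pi_ia_{n-i}.
\]
This recurrence determines $\pi_n/\pi_0$, and $u_n$ solves it because
$(1-R)U=zR$.

Services start at long-run rate $\lambda$, and a proportion $h$ of them are
$B_2$-services. The fractions of time spent on the two kinds of service are
therefore $\rho_1(1-h)$ and $p_2=\rho_2h$. This gives \eqref{J2}. The two
fractions add up to $1-\pi_0$, which is \eqref{bal}.
\end{proof}

We shall use the continuity theorem for Laplace transforms.

\begin{lem}[Feller {\cite[Section XIII.1, Theorem 2a]{F}}]\label{feller}
Let $\mu_L$ and $\mu$ be measures on $[0,\infty)$ whose Laplace transforms are
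finite for $s>s_0$. If the transform of $\mu_L$ tends to that of $\mu$ for every
$s>s_0$, then $\mu_L[0,x]\to\mu[0,x]$ for every $x>0$ with $\mu\{x\}=0$.
\end{lem}

In the rest of this section $L$ may tend to infinity along any subsequence.

\subsection{The case $L(\rho_1-1)\to C$}
For real $C$ consider the probability density
\[
f_C(x)=\frac{e^{Cx/\beta}}{\int_0^1e^{Cy/\beta}\,dy},\qquad 0\le x\le1 .
\]
Integrating $\beta f_C'=Cf_C$ over $[0,1]$ gives
\begin{equation}\label{ends}
\beta f_C(1)-\beta f_C(0)=C .
\end{equation}

\begin{thm}\label{limit}
Assume \textup{(A)}, and let $L(\rho_1-1)\to C$, where $C$ is finite. Then
\[
L\pi_0\to\beta f_C(0),\qquad L(1-\rho_2)h\to\beta f_C(1),\qquad
\sum_{n\le Lx}\pi_n\to\int_0^xf_C(y)\,dy
\]
for $0<x\le1$.
\end{thm}

\begin{proof}
Fix $s>\max(C/\beta,0)$, and put $z=e^{-s/L}$ and $\varepsilon=1-z\sim s/L$.
Since $|1-e^{-t}-t+t^2/2|\le t^2\min(1,t)$ for $t\ge0$, uniform integrability
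gives
\[
\bigl|R(z)-\rho_1+\tfrac12\varepsilon\rho_{1,2}\bigr|
\le\varepsilon\,\E\bigl[Y^2\min(1,\varepsilon Y)\bigr]=o(1/L).
\]
Hence $L(1-R(z))\to\beta s-C>0$. In particular $R(z)<1$ for large $L$, and
\[
\frac1L\sum_{n\ge1}u_ne^{-sn/L}=\frac{zR(z)}{L(1-R(z))}\to\frac1{\beta s-C}
=\frac1\beta\int_0^\infty e^{-sy}e^{Cy/\beta}\,dy .
\]
By Lemma \ref{feller}, applied to the measures with mass $u_n/L$ at $n/L$,
\begin{equation}\label{cum}
\frac1{L\pi_0}\sum_{n\le Lx}\pi_n=\frac1L\Bigl(1+\sum_{1\le n\le Lx}u_n\Bigr)
\to\frac1\beta\int_0^xe^{Cy/\beta}\,dy,\qquad 0<x\le1 .
\end{equation}
At $x=1$ this says that $L\pi_0/(1-h)\to\beta f_C(0)$. So $\pi_0\to0$, and then
$h\to0$ by \eqref{bal}. This proves the first limit. The second follows from
\eqref{bal} and \eqref{ends}, and the third from \eqref{cum}.
\end{proof}

\begin{prop}\label{finite}
Assume \textup{(A)} and \textup{(B)}, and let $L(\rho_1-1)\to C$, where $C$ is
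finite. Then $J$ tends to
\begin{equation}\label{Phi}
\Phi(C):=\beta j_1f_C(0)+\beta kf_C(1)+\int_0^1c(x)f_C(x)\,dx .
\end{equation}
\end{prop}

\begin{proof}
Theorem \ref{limit} handles the first two terms of \eqref{J2}. It also lets us
construct, by quantile functions, variables $X_L$ with distribution $(\pi_i)$
such that $X_L/L\to\xi$ almost surely, where $\xi$ has density $f_C$. Set
$c_i=0$ for $i\notin\{1,\dots,L\}$. Almost surely $\xi$ is a continuity point
of $c$ in $(0,1)$. If $x<\xi<y$ are two other continuity points, then
$c_{\lceil Ly\rceil}\le c_{X_L}\le c_{\lceil Lx\rceil}$ for large $L$. Hence
$c_{X_L}\to c(\xi)$, and bounded convergence gives
$\sum_{i=1}^Lc_i\pi_i=\E c_{X_L}\to\E c(\xi)$.
\end{proof}

\subsection{The case $L|\rho_1-1|\to\infty$}
This case is settled by \eqref{bal} alone.

\begin{prop}\label{infinite}
If $L|\rho_1-1|\to\infty$, then $J\to\infty$.
\end{prop}

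\begin{proof}
On a subsequence where $J$ is bounded, $\pi_0$ and $h$ are $O(1/L)$ by
\eqref{J2}. Then $\rho_1-1=O(1/L)$ by \eqref{bal}.
\end{proof}

\section{The optimal control and its properties}\label{S3}

Uniqueness rests on the following lemma.

\begin{lem}\label{convex}
There is a real number $C_0$ such that $\Phi'(C)$ has the sign of $C-C_0$ for
every $C$.
\end{lem}

\begin{proof}
The function $v(C)=f_C(1)=1/\int_0^1e^{-Cy/\beta}\,dy$ is smooth and $v'>0$.
Hence $\Phi(C)=G(v(C))$ for a smooth function $G$. We show that $G$ is strictly
convex.

Let $C_1<C<C_2$, choose $\alpha\in(0,1)$ with
$v(C)=\alpha v(C_1)+(1-\alpha)v(C_2)$, and put
\[
g=\alpha f_{C_1}+(1-\alpha)f_{C_2}-f_C .
\]
Then $g(1)=0$. Also $\int_0^1g=0$, so $g(x_0)=0$ for some $x_0\in(0,1)$. The
ratio $g/f_C$ is strictly convex, being a positive combination of two
non-constant exponentials, minus $1$. Since it vanishes at $x_0$ and $1$, we
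have $g>0$ on $[0,x_0)$ and $g<0$ on $(x_0,1)$. As $c$ is non-increasing,
\[
\alpha\Phi(C_1)+(1-\alpha)\Phi(C_2)-\Phi(C)
=\beta j_1g(0)+\int_0^1\bigl(c(x)-c(x_0)\bigr)g(x)\,dx>0 .
\]
Thus $G$ is strictly convex.

By \eqref{ends}, $\Phi(C)\ge\min(j_1,k)|C|$, so $\Phi$ attains its minimum at
some $C_0$. The strictly increasing function $G'$ vanishes at $v(C_0)$, and the
lemma follows from $\Phi'=G'(v)\,v'$.
\end{proof}

As in \cite{A2}, for $C\ge0$ let $J^{upper}(C)$ and $J^{lower}(C)$ denote the
limits of $J$ when $\rho_1=1+\delta$ and $\rho_1=1-\delta$ respectively, with
$L\delta\to C$. By Proposition \ref{finite} they equal $\Phi(C)$ and
$\Phi(-C)$. Explicitly, for $C>0$,
\begin{align}
J^{upper}(C)&=C\,\frac{j_1+ke^{C/\beta}}{e^{C/\beta}-1}
+\int_0^1c(x)f_C(x)\,dx,\label{up}\\
J^{lower}(C)&=C\,\frac{j_1e^{C/\beta}+k}{e^{C/\beta}-1}
+\int_0^1c(x)f_{-C}(x)\,dx.\label{low}
\end{align}

\begin{thm}\label{main}
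Assume \textup{(A)} and \textup{(B)}. The equation $\Phi'(C)=0$ has exactly one
real root $C_0$. A control is optimal if and only if $L(\rho_1-1)\to C_0$, and
then $J\to\Phi(C_0)$. Each of $J^{upper}$ and $J^{lower}$ has a unique minimum
point in $[0,\infty)$, and exactly one of the following cases occurs.
\begin{itemize}
\item[(0)] $C_0=0$. Both minimum points are $0$, the control $\rho_1=1$ is
optimal, and its limiting expenses are
\[
\frac{\rt}{2}\Bigl(j_1+j_2\frac{\rho_2}{1-\rho_2}\Bigr)+c^*,\qquad
c^*=\int_0^1c(x)\,dx=\lim_{L\to\infty}\frac1L\sum_{i=1}^Lc_i .
\]
\item[(1)] $C_0<0$. The minimum point of $J^{upper}$ is $0$, and that of
$J^{lower}$ is $\underline C=-C_0$, the only zero of its derivative. The optimal
controls are $\rho_1=1-\delta$ with $L\delta\to\underline C$.
\item[(2)] $C_0>0$. The minimum point of $J^{lower}$ is $0$, and that of
$J^{upper}$ is $\overline C=C_0$, the only zero of its derivative. The optimal
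controls are $\rho_1=1+\delta$ with $L\delta\to\overline C$.
\end{itemize}
In particular, $\rho_1=1$ is optimal if and only if both minimum points are $0$.
\end{thm}

\begin{proof}
By Lemma \ref{convex}, $C_0$ is the only zero of $\Phi'$, and $\Phi$ strictly
decreases to the left of $C_0$ and strictly increases to the right. Put
$\Phi(\pm\infty)=\infty$ and take any control. Every subsequence has a further
subsequence on which $L(\rho_1-1)$ tends to some $C\in[-\infty,\infty]$, and
there $J\to\Phi(C)$ by Propositions \ref{finite} and \ref{infinite}. Hence
$\liminf J\ge\Phi(C_0)$, and $J\to\Phi(C_0)$ if and only if
$L(\rho_1-1)\to C_0$. The class contains a control with this property, so these
are exactly the optimal controls. The three cases follow by restricting $\Phi$
to the half-lines $C\ge0$ and $C\le0$; the value in case (0) is \eqref{Phi} with
$f_0\equiv1$.
\end{proof}

The data of the problem show directly which case occurs.

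\begin{cor}\label{cor}
Under \textup{(A)} and \textup{(B)}, $C_0$ has the sign of
\[
D=j_1-j_2\frac{\rho_2}{1-\rho_2}+\frac2{\rt}\int_0^1(1-2x)c(x)\,dx .
\]
Thus $\rho_1=1$ is optimal if and only if $D=0$. In that case
$j_1\le j_2\rho_2/(1-\rho_2)$, with equality exactly when $c$ is constant on
$(0,1)$.
\end{cor}

\begin{proof}
The derivative of $f_C(x)$ in $C$ at $C=0$ is $(x-\frac12)/\beta$. So
$\Phi'(0)=-D/2$, and Lemma \ref{convex} gives the sign of $C_0$. The integral in
$D$ equals $\int_0^{1/2}(1-2x)(c(x)-c(1-x))\,dx$, which is non-negative and
vanishes only for constant $c$.
\end{proof}

The next three remarks compare our formulation with that of \cite{A2}. They are
not used in the proofs.

\begin{rem}\label{R1}
The water cost terms of $J^{upper}$ and $J^{lower}$ are written in
\cite[(3.3), (3.4)]{A2} as
\[
\lim_{L\to\infty}\frac{\sum_{j=0}^{L-1}c_{L-j}\,(1\mp C/(\beta L))^j}
{\sum_{j=0}^{L-1}(1\mp C/(\beta L))^j}.
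\]
Under (B) these limits equal $\int_0^1cf_{\pm C}$, by bounded convergence.
Conversely, suppose that the costs are positive, non-increasing and uniformly
bounded, and that the limits exist for all $C\ge0$. By Helly's theorem, every
subsequence of the functions $c_{\lceil Lx\rceil}$ has a convergent subsequence.
The displayed limits fix the Laplace transform of any limit function, and hence
its values at continuity points. So (B) holds. For costs independent of $L$,
(B) is automatic, with $c$ constant. In general it has to be assumed, since the
costs could follow different profiles for odd and even $L$.
\end{rem}

\begin{rem}\label{R2}
Formula \eqref{up} agrees with \cite[(2.27)]{A2}. In \cite[(2.39)]{A2}, however,
the first term of \eqref{low} is given as
$C[j_1e^{\beta/C}+k(e^{\beta/C}-1)]$, an expression quoted from \cite{A1}. That
expression is incorrect. For exponential $B_1$, for instance, $\beta=1$ and
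$u_n=\rho_1^n$, so $Lp_1$ tends to $C/(1-e^{-C})$ and not to $Ce^{1/C}$. The
expression also tends to infinity as $C\downarrow0$, so it could never be
minimal at $0$. The theorem of \cite{A2} must therefore be read with
$J^{lower}$ equal to the limit of $J$, as it is defined there and here.
\end{rem}

\begin{rem}\label{R3}
Our $p_2=\rho_2h$ is the quantity computed in \cite[(2.2)]{A2} and used in the
results of that paper. Its definition (1.3), read literally, gives $p_2=h$
instead. Our proofs use only $k>0$, so they cover this reading too, with
$j_2\rho_2/(1-\rho_2)$ replaced everywhere by $j_2/(1-\rho_2)$. Similarly,
\cite[(2.13)]{A2} amounts to $q_i=\rho_1\pi_i$. The extra factor tends to $1$ in
Proposition \ref{finite} and plays no part in Proposition \ref{infinite}, so it
does not affect the theorem.
\end{rem}

\section{The example of linear costs}\label{S4}

Let the costs fall linearly from $c_1=\overline c$ to $c_L=\underline c$, where
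$\overline c>\underline c>0$ are fixed. Then (B) holds with
$c(x)=\overline c-(\overline c-\underline c)x$, and
$\int_0^1(1-2x)c(x)\,dx=(\overline c-\underline c)/6$. By Corollary \ref{cor},
under (A) the control $\rho_1=1$ is optimal if and only if
\[
j_2\frac{\rho_2}{1-\rho_2}=j_1+\frac{\overline c-\underline c}{3\rt}.
\]
Case (1) of Theorem \ref{main} occurs when the left side is the larger, and case
(2) when it is the smaller. The example in \cite[Section 4]{A2} has $j_1=1$,
$\rho_2=\frac12$, $\overline c=2$, $\underline c=1$ and $\rt=1$. The critical
value, estimated numerically there as $j_2\approx1.34$, is exactly $4/3$.

\end{document}
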